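# Sampling Capacity Determines the Dimension-Free Rate of First-Order Nonconvex Federated Learning, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—In satellite-assisted federated learning (FL), data can be offloaded and relayed, links come and go, and processors differ in speed and energy. We determine the best worst-case convergence rate that such a network allows. A network is any rule, possibly random but known when training starts, that restricts which sample gradients can be computed and which results can reach which computations. Message sizes are not limited. We define its *sampling capacity* $K$ through a linear mean-estimation problem that involves no loss function. Consider $L$-smooth nonconvex sample losses with initial gap $\Delta$ and initial gradient norms at most $\sqrt{2L\Delta}$, in unrestricted dimension. We prove that the minimax gradient norm of first-order methods is $\sqrt{L\Delta/K}$, up to a factor polylogarithmic in the numbers of samples and gradient evaluations, and a factor $0.9$ in the success probability. The rate is attained by a method that fixes all sampling and scheduling decisions before seeing any loss. The lower bound holds even when the scheduler knows every loss. Consequently, under this criterion, no rule for selecting which of a client's interchangeable samples to offload beats uniform selection by more than a polylogarithmic factor. We also compute the capacity of a single cluster of identical clients, for long deadlines and when at least half of the data is offloaded.

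**Index Terms**—Federated learning, data offloading, ground-to-satellite networks, nonconvex optimization, lower bounds.

## I. Introduction

The speed of federated learning (FL) depends on where the data is, how fast each node computes, and when nodes can communicate. In satellite-assisted FL, all three can be designed and all three can change during training.

### A. Motivation and Challenge

**Motivation: designing a network for training.** Han, Hosseinalipour, Love, Chiang and Brinton [1] study remote clients that offload part of their data to a satellite once, before training. The satellite trains alongside the clients and hands its data and model to its successor when its coverage ends. They prove convergence for a nonconvex objective. They then choose offloading ratios, processor speeds and bandwidths to minimize the duration of one round under battery constraints.

**From round latency to training time.** The quantity of ultimate interest is the time needed to reach a given accuracy. Offloading can change both the duration and the number of rounds, and a different algorithm might use the same network much better. Comparing network designs therefore requires a bound that covers all algorithms.

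**Key questions.** Which property of a network determines how well it can train? Does it help to adapt the schedule to the gradients, or to choose the offloaded samples carefully? How much data needs to be offloaded? The main difficulty is that the losses are fixed before the data is placed. A lower bound cannot simply put the hard part of the objective on the samples that are hardest to reach.

### B. Main Contributions

We work with first-order access to individually smooth losses, in unrestricted dimension and without limits on message size.

- We define the sampling capacity of a network and prove that it determines the minimax rate up to polylogarithmic factors (Theorems 1 and 2). The result needs no symmetry, stationarity, synchrony or disjointness of datasets.
- We show that one variance-reduction method attains this rate on every network. Its weights and schedule do not depend on the losses. The converse allows the schedule to be chosen with full knowledge of the losses.
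- We show that uniformly random offloading has the same capacity as free selection among interchangeable samples (Corollary 1).
- We compute the capacity of one satellite-assisted cluster of identical clients, for long deadlines and offloading ratios of at least one half (Corollary 2). This gives a two-thirds power rule for how much data can stay on the ground.

### C. Related Works

**Lower bounds for distributed learning.** Arjevani and Shamir [2] prove round lower bounds for convex problems and note that these do not cover random partitions. Lee et al. [3] treat random partitions in the strongly convex case. Woodworth et al. [4] describe an architecture by a graph of oracle calls and prove convex lower bounds that are tight for some graphs. Our schedules are their graphs with sample labels. For nonconvex problems, optimal rates are known for particular architectures, including decentralized training [5], intermittent communication [6], and workers of unequal speed [7]. Peng, Tang and Jia [8] settle the single-machine finite-sum problem under individual smoothness, with no logarithmic loss. Our result loses logarithms but covers every network in the model of Section II, including random placements and placements chosen by the learner.

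**Data at the server.** The works [1], [9], [10] analyze specific algorithms that train on server-side data. Jin et al. [11] show that a fixed subsample can replace fresh samples in strongly convex variance reduction. In our nonconvex setting, the cost of reuse enters the definition of capacity.

**Techniques.** The algorithm combines normalized recursive gradient estimates [12] with a dyadic arrangement of differences, as in [13]. The converse uses chains and random rotations [14], and spreads a hidden direction over the samples, as in [8]. Inferring which samples produced an answer is the idea behind fingerprinting attacks in adaptive data analysis [15]. Our decoder adapts sketch switching from robust streaming [16]. The new ingredients are a smooth finite sum that carries out an arbitrary adaptive questioning strategy, and its use in a minimax argument.

### D. Organization

Section II gives the model and Section III the algorithm. Section IV states the two bounds, Section V applies them to offloading, and Section VI concludes. The theorems are proved in the appendices.

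## II. System Model and Overview of Approach

There are $n$ samples with losses $f_1,\dots,f_n$ on a Euclidean space. The objective is $F=\frac1n\sum_i f_i$.

**Schedules.** An *event* $e$ evaluates one loss $f_{i(e)}$ and its gradient at two points. A *schedule* is a finite set of events, with sample labels $i(e)$ and a strict partial order $\prec$. The relation $e'\prec e$ means that the result of $e'$ can reach $e$. All results reach the final output.

**Networks.** A *network* is a random nonempty set $\mathcal E$ of schedules, independent of the losses. Every schedule has at most $Q$ events, where $Q\ge1$. The realization of $\mathcal E$ is known when training starts.

For a system such as that of [1], fix a deadline. A schedule belongs to $\mathcal E$ if its events can be given nodes and times such that:

- each node holds the sample it evaluates, after offloading and relaying;
- processor, battery and storage limits are respected;
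- the available links can deliver results as $\prec$ requires, and to the output by the deadline.

Sensitive samples are those that may never move. A random placement makes $\mathcal E$ random. If the learner chooses the placement, $\mathcal E$ is the union over the allowed choices.

**Algorithms.** For every schedule, an algorithm specifies the query points of each event. These are measurable functions of $\mathcal E$, the schedule, a shared random seed, and the replies at preceding events. The output $\hat w$ may depend on all replies.

The schedule may be selected from $\mathcal E$ *with full knowledge of the losses and the seed*. This covers adaptive scheduling, client selection and data selection, since the schedule that such a method ends up using could have been selected in advance.

**Goal and overview of approach.** We want $\|\nabla F(\hat w)\|$ to be small. We show that this is equivalent to answering a sequence of adaptively chosen questions about means of $n$ vectors. Such answers are enough to run gradient descent. Conversely, any questioning strategy can be built into a finite sum whose approximate stationary points encode correct answers.

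## III. Proposed Algorithm

Let $K$ be a power of two. Put $b_0=K$, and for $1\le t<K$ let $b_t$ be the largest power of two dividing $t$. Then
$$\sum_{t<K}b_t=K\left(1+\tfrac12\log_2K\right).\tag{1}$$

### A. Preprocessing Step: Drawing a Sampling Plan

Sets $A_0,A_1,\ldots\subseteq[n]$ *fit* a schedule if some of its events can be assigned steps so that:

1. for every $t$ and $i\in A_t$, some event with label $i$ has step $t$;
2. for every $s<t$ and $j\in A_s$, each event of step $t$ is preceded by an event of step $s$ with label $j$.

Shrinking the sets preserves this property. So does merging consecutive sets.

A *plan* of length $K$ is a random sequence $a_0,\dots,a_{K-1}\in\mathbb R^n$ taking finitely many values. It is drawn jointly with $\mathcal E$ and independently of the losses, and it may declare itself inactive. When it is active, the supports of the $a_t$ must fit a schedule in $\mathcal E$.

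The plan is *accurate* if, conditionally on being active,
$$\mathbb E\,\Big\|\sum_{i=1}^n\Big(a_{t,i}-\frac1n\Big)h_i\Big\|^2\le \frac1{b_t^2}\tag{2}$$
for every $t$ and all vectors $h_1,\dots,h_n$ of norm at most one *that are functions of $a_0,\dots,a_{t-1}$*. This dependence charges for sample reuse: the next question can exploit whatever earlier weights reveal about the placement.

**Definition 1.** For $p\in(0,1]$, the *sampling capacity* $K_p$ is the largest length of an accurate plan that is active with probability at least $p$.

The plan $a_0=0$ shows that $K_p\ge1$. For $K\ge2$, taking all $h_i$ equal in (2) shows that $a_t\ne0$ with probability at least $3/4$ at each even step. Hence $K_p\le3Q$. If $\mathcal E$ is deterministic, conditioning on activity shows that $K_p$ does not depend on $p$.

### B. Training Steps

Draw an accurate plan. If it is inactive, output $0$. Otherwise take a schedule that it fits, and set $w_0=0$ and $\eta=\sqrt{2\Delta/(LK)}$, with $L,\Delta$ as in Section IV. Repeat the following for $t=0,\dots,K-1$.

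**Step 1: Local computation.** For each $i$ in the support of $a_t$, compute $d_{t,i}=\nabla f_i(w_t)-\nabla f_i(w_{t-b_t})$. At $t=0$, use $d_{0,i}=\nabla f_i(0)$.

**Step 2: Aggregation.** Set $G_t=G_{t-b_t}+\sum_i a_{t,i}d_{t,i}$, omitting the first term at $t=0$.

**Step 3: Update.** Set $w_{t+1}=w_t-\eta G_t/\|G_t\|$, or $w_{t+1}=w_t$ if $G_t=0$.

The output is uniform among $w_0,\dots,w_{K-1}$. By the definition of fitting, each event can reconstruct its two query points from the replies that precede it.

## IV. Convergence Analysis

**Assumption 1.** (Smoothness) Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** (Initialization) We have $F(0)-\inf F\le\Delta$, and $\|\nabla f_i(0)\|^2\le2L\Delta$ for every $i$.

Given Assumption 1, Assumption 2 holds for nonnegative losses with $f_i(0)\le\Delta$.

Let $\varepsilon_p$ be the infimum of all $\varepsilon$ with the following property. In every dimension, some algorithm achieves $\|\nabla F(\hat w)\|\le\varepsilon$ with probability at least $p$ on every instance satisfying both assumptions.

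**Theorem 1.** (Achievability) *Under Assumptions 1 and 2, the algorithm of Section III with an accurate plan of length $K$ satisfies*
$$\mathbb E\big[\|\nabla F(\hat w)\|\ \big|\ \text{active}\big]\le(3+\log_2K)\sqrt{\frac{2L\Delta}{K}}.$$
*In particular, every network has $\varepsilon_{0.9p}\le10\,(3+\log_2K_p)\sqrt{2L\Delta/K_p}$.*

*Proof:* See Appendix A.

**Theorem 2.** (Converse) *There is an absolute constant $C$ such that, for every network with $n$ samples and at most $Q$ events per schedule, and every $p\in(0,1]$,*
$$\varepsilon_p\ge\frac{1}{(C\log(2nQ))^{C}}\sqrt{\frac{L\Delta}{K_p}}.$$

*Proof:* See Appendices B and C.

The two theorems reduce network design to the linear condition (2). About $K/b$ of the steps must estimate a mean to accuracy $1/b$, for each power of two $b\le K$.

They also limit what a more elaborate algorithm can gain. Nonlinear aggregation, parallel trajectories and loss-dependent schedules improve the worst-case rate by at most a polylogarithmic factor, apart from the stated slack in the success probability. The hard instances have finite but extremely large dimension, so faster rates in a fixed dimension are not excluded.

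## V. Network Optimization for Satellite-Assisted FL

### A. Which Samples to Offload

Suppose each client offloads a prescribed number of its non-sensitive samples. Let $\mathcal E_O$ be the set of schedules available when the offloaded set is $O$. We call the non-sensitive samples *interchangeable* if $\mathcal E_{\pi O}=\pi\mathcal E_O$ for every permutation $\pi$ that rearranges them within each client.

We compare two networks. Free selection gives $\bigcup_O\mathcal E_O$. Random offloading gives $\mathcal E_O$ with $O$ uniform. An accurate plan for the second, conditioned on being active, is an accurate plan for the first.

Conversely, take an always active accurate plan for free selection, and let $O$ be the set that its schedule uses. Apply an independent uniform permutation $\pi$ of the above kind. Then $\pi O$ is uniform and the permuted supports fit a schedule in $\mathcal E_{\pi O}$. Inequality (2) holds conditionally on $\pi$, and hence after averaging over $\pi$. This proves the following.

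**Corollary 1.** *If the non-sensitive samples are interchangeable, free selection and uniformly random offloading have the same capacity for every $p$. Their minimax rates therefore agree up to a factor polylogarithmic in $nQ$, even when the selection uses full knowledge of the losses.*

### B. How Many Samples to Offload

Consider one cluster of $U$ clients with $n/U$ samples each. Every client keeps a fraction $\kappa\in(0,1/2]$ of its samples, chosen freely, and offloads the rest before training. We assume that $\kappa n/U$ is an integer and do not count the upload time.

We treat the successive satellites as one node, which produces the output. Nodes execute one event at a time. An event takes time $c_S>0$ at the satellite and $c_C>0$ at a client. A message between different nodes takes time $\tau\ge c_C$. Define
$$\tau_{\rm eff}=\kappa\tau+\sqrt n\,c_S+\kappa^{3/2}\sqrt n\,\frac{c_C}{U}.$$

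**(i) A plan.** Fix the offloaded set, and consider a step with $b_t=b$.

The satellite estimates its part of the mean from $4b^2$ independent uniform draws, or exactly if it has at most that many samples. If $\kappa b\le1/2$, the ground part is omitted. Otherwise each client uses $\lceil4\kappa^2b^2/U\rceil$ draws, or all its samples if it has at most that many.

Each of the two parts has root-mean-square error at most $1/(2b)$, so (2) holds. The step takes time at most
$$c_S\min\{4b^2,n\}+\mathbf 1_{\{\kappa b>1/2\}}\Big(3\tau+\frac{c_C}{U}\min\{4\kappa^2b^2,\kappa n\}\Big)\le6b\,\tau_{\rm eff}.$$
At most $K/b$ steps have $b_t=b$. The total time is thus at most $6K\tau_{\rm eff}\log_2(2K)$.

**(ii) Necessary computation.** Take any always active accurate plan with $K\ge128\,n\ln(en)$ and deadline $D$. Orthonormal $h_i$ in (2) show that a step with $b_t=b$ omits at most $n^2/b^2$ samples in expectation. There are $K/(2b)$ such steps when $b<K$.

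Choose the power of two $b\in[4\sqrt n,8\sqrt n)$. Each such step uses at least $7n/16$ satellite samples in expectation, so $D\ge K\sqrt n\,c_S/37$.

Next choose $b\in[4\sqrt{n/\kappa},8\sqrt{n/\kappa})$. Each such step uses at least $15\kappa n/16$ ground samples in expectation, so $D\ge K\kappa^{3/2}\sqrt n\,c_C/(18U)$.

**(iii) Necessary communication.** Let $O$ be the random offloaded set used by the plan. The conditional mutual informations $I_t=I(O;a_t\mid a_{<t})$ sum to at most $\ln\binom n{\kappa n}\le\kappa n\ln(en)$. Choose $b\in[4/\kappa,8/\kappa)$. At least $\kappa K/16$ steps have $b_t=b$, so the average of $I_t$ over them is at most $1/8$.

For such a step, draw $O'$ from the law of $O$ given $a_{<t}$, conditionally independently of $a_t$. Let $h_i$ be one unit vector on $O'$ and an orthogonal unit vector outside $O'$. If the support of $a_t$ lies inside $O'$ or inside its complement, the error in (2) has norm at least $\kappa$. This has probability at most $1/16$.

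By Pinsker's inequality, replacing $O'$ by $O$ adds at most $\sqrt{I_t/2}$ to that probability, which is at most $1/4$ on average. Some realization therefore has at least $\kappa K/32\ge4$ steps that use both the satellite and a client. Every event of a later step starts at least $\tau$ after the earliest event of such a step. Hence $D\ge\kappa K\tau/64$.

Combining the three parts gives the following.

**Corollary 2.** *In this cluster, for every power of two $K\ge128\,n\ln(en)$, the least deadline $D(K)$ that admits an accurate plan of length $K$ satisfies*
$$K\tau_{\rm eff}/120\le D(K)\le6K\tau_{\rm eff}\log_2(2K).$$
*Hence, for deadlines $D\ge C\tau_{\rm eff}\,n\log^2(2n)$ with $C$ a large absolute constant, the minimax gradient norm is $\sqrt{L\Delta\,\tau_{\rm eff}/D}$ up to a factor polylogarithmic in $nQ$.*

Within this regime, $\tau_{\rm eff}$ is at most $3\sqrt n\,c_S$ once
$$\kappa\le\min\Big\{\frac{\sqrt n\,c_S}{\tau},\ \Big(\frac{Uc_S}{c_C}\Big)^{2/3}\Big\}.$$
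Balancing the durations of one full pass would instead give $\kappa/(1-\kappa)=Uc_S/c_C$. When the satellite is much faster than all clients together and latency is not the bottleneck, considerably more data can stay on the ground than load balancing suggests.

## VI. Conclusion

One linear sampling problem determines, up to logarithms, the dimension-free minimax rate of first-order nonconvex FL on every network in our model. Several questions remain open: the rate in a prescribed dimension, the effect of bandwidth limits, and the power of nodes that can inspect a loss beyond querying it. We also do not give an efficient procedure for finding an optimal plan on a general network.

## Appendix A: Proof of Theorem 1

Condition on the plan being active. The vectors $d_{t,i}$, defined for all $i$, are functions of $a_{<t}$. Their norms are at most $L\eta b_t$, by Assumption 1 for $t\ge1$ and by Assumption 2 for $t=0$. By (2), the error $\sum_i(a_{t,i}-1/n)d_{t,i}$ has expected norm at most $L\eta$.

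The error of step $t$ enters $G_{t'}$ exactly when $t\le t'<t+b_t$. Hence
$$\sum_t\mathbb E\|G_t-\nabla F(w_t)\|\le L\eta\sum_tb_t.$$
Smoothness gives
$$F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|G_t-\nabla F(w_t)\|+L\eta^2/2.$$
Summing over $t$ and using (1),
$$\mathbb E\|\nabla F(\hat w)\|\le\frac{\Delta}{\eta K}+\frac{L\eta}2+L\eta(2+\log_2K)=L\eta(3+\log_2K).$$
Markov's inequality gives the second claim. ∎

## Appendix B: Proof of Theorem 2

Let $\gamma\le1/16$ be a small absolute constant, fixed in Lemma 4.

A *query tree* is a finite rooted tree whose leaves all have depth $T$. Each depth $\ell<T$ has a scale $s_\ell\in[1,S]$, with $s_0=1$ and $s_{\ell+1}/s_\ell\in[1/2,2]$. A vertex $u$ of depth $\ell<T$ carries vectors $g_{u,1},\dots,g_{u,n}$ with mean $\bar g_u$, satisfying
$$\|g_{u,i}\|\le4s_\ell,\qquad1\le\|\bar g_u\|\le2,\qquad\big(\langle g_{u,i},g_{u,j}\rangle\big)_{ij}\succeq(\gamma/4)^2I.\tag{3}$$
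It has one child $(u,A)$ for each $A\subseteq[n]$ such that the projection of $\bar g_u$ on $\operatorname{span}\{g_{u,i}:i\in A\}$ has norm at least $\gamma$. A root-to-leaf path thus determines a sequence of sets.

**Proposition 1.** *There is an absolute constant $C$ such that the following holds for every query tree and network. If*
$$\varepsilon_p<(C\log(2nQS))^{-C}\sqrt{L\Delta\Big/\textstyle\sum_\ell s_\ell},$$
*then, with probability at least $p$, the sets of some root-to-leaf path fit some schedule in $\mathcal E$.*

We prove this in Appendix C and deduce Theorem 2 from it here. Put $K=2K_p\le6Q$. A *questioner* assigns vectors $h_1,\dots,h_n$ of norm at most one to each history $(a_0,\dots,a_{t-1})$ with $t<K$.

**(i) From a questioner to a tree.** Step $t$ occupies consecutive depths with scales $1,2,\dots,2b_t,b_t,\dots,1$, each repeated $\lceil3/\gamma^2\rceil$ times. Thus $S=2K$, and $\sum_\ell s_\ell=O(K\log(2K))$ by (1).

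Along a path, step $t$ begins with the questioner's vectors $h_i$ and with $a=0$. At a vertex of scale $s$, write
$$k_i=h_i-\sum_ja_jh_j,\qquad r=\frac1n\sum_ik_i.$$
Initially $\|r\|\le1$. This norm will never increase, so $\|k_i\|\le3$. Let $o_0,\dots,o_n$ be new orthonormal vectors, orthogonal to the $h_i$.

If $\|r\|<1/s$, use $g_i=o_0+\gamma o_i/4$ and leave $a$ unchanged. Otherwise use $g_i=k_i/\|r\|+\gamma o_i/4$. Both choices satisfy (3).

In the second case, each child $A$ provides a unit vector $\sum_{i\in A}c_ig_i$ whose inner product with $\bar g$ is at least $\gamma$. Put $k=\sum_ic_ik_i/\|r\|$. Then
$$\|k\|\le1,\qquad\langle k,r\rangle\ge\tfrac34\gamma\|r\|,\qquad\|c\|\le4/\gamma.$$
At this child, replace $a$ by $a+\frac\gamma2\big(c-(\sum_ic_i)a\big)$. The support of $a$ gains only elements of $A$. The residual becomes $r-\frac\gamma2\|r\|k$, whose squared norm is at most $(1-\gamma^2/2)\|r\|^2$.

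The repetitions at scale $s$ therefore either halve the residual or bring it below $1/s$. By induction over the increasing scales, $\|r\|\le1/(2b_t)$ at the end of the step. Round each coordinate of $a$ toward zero to a multiple of $1/(2nK)$, and call the result $a_t$. Then
$$\Big\|\sum_i(a_{t,i}-1/n)h_i\Big\|\le1/b_t.\tag{4}$$
Each update multiplies $1+\|a\|_1$ by at most $1+2\sqrt n$. So $a_t$ lies in a finite set $\mathcal A$ that depends only on $n$ and $K$.

Suppose Theorem 2 fails for a sufficiently large constant. Then Proposition 1 applies to each of these trees. Merge the sets within each step and shrink them to the supports of the $a_t$. We obtain:

> (∗) For every questioner, with probability at least $p$, some sequence in $\mathcal A^K$ satisfies (4) at every step and has supports that fit a schedule in $\mathcal E$.

**(ii) One plan for all questioners.** The network has finitely many realizations. Consider pairs consisting of a realization and a sequence in $\mathcal A^K$ whose supports fit one of its schedules. Let $\mathcal M$ be the set of measures of total mass $p$ on these pairs whose first marginal is at most the law of $\mathcal E$. It is a polytope, and it is nonempty by (∗).

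Let $\mathcal H$ consist of the families $(\lambda_t,H_t(a_{<t}))$ in which $\lambda$ is a probability vector and each matrix $H_t(a_{<t})$ is positive semidefinite with diagonal entries at most $\lambda_t$. This set is compact and convex. On $\mathcal M\times\mathcal H$, consider the bilinear payoff
$$\frac1p\int\sum_tb_t^2\,(a_t-\mathbf 1/n)^\top H_t(a_{<t})\,(a_t-\mathbf 1/n)\,dM .$$

For any element of $\mathcal H$, the matrices $H_t/\lambda_t$ are the Gram matrices of a questioner, where we use zero vectors if $\lambda_t=0$. By (∗), some $M\in\mathcal M$ makes the payoff at most one. By the minimax theorem for bilinear functions on compact convex sets, a single $M$ does so for all of $\mathcal H$.

This $M$ defines a plan that is active with probability $p$. Concentrating $\lambda$ on step $t$ gives (2). The plan is accurate and has length $2K_p$, a contradiction. ∎

## Appendix C: Proof of Proposition 1

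The instance has one level for each depth of the tree. A level stores vectors at high precision, reads off which samples they were built from, and passes the result to the next level. A periodic clock prevents stationary points from forming before the last level is reached.

The absolute constants $\gamma,N,\lambda,\delta$ are fixed in Lemma 4. The letters $c,C$ denote positive constants that may depend on them. The letter $\Pi$ denotes a bound of the form $(2nQS)^C$. A bound on second derivatives means a Lipschitz bound on the gradient. Fix a smooth function $\beta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\beta'>0$ on $(0,1)$.

### A. A High-Precision Register

For $v\in\mathbb R^D$, let
$$\Phi(v)=2^{-D/2}\big(e^{\mathrm i\langle\epsilon,v\rangle}\big)_{\epsilon\in\{\pm1\}^D},$$
viewed as a real vector. Then $\|\Phi\|=1$ and the derivative $\Phi'$ is an isometry. The second and third derivatives have norm at most $4$, because Rademacher sums of unit variance have fourth and sixth moments at most $3$ and $15$.

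It follows that $\Phi'^{\top}\Phi=0$. Also, the Hessian $E(v,z)$ of $v\mapsto\langle\Phi(v),z\rangle$ satisfies $\|E(v,z)\|\le4\|z\|$ and $E(v,\Phi(v))=-I$.

A *register* is a tuple $(y,z_1,\dots,z_J)$. Given a precision $\nu\in[0,J]$, set $\beta_k=\beta(\nu-k+1)$, $v_0=y$, and
$$r_k=z_k-\beta_k\Phi(2v_{k-1}),\qquad v_k=2v_{k-1}+\beta_k\Phi'(2v_{k-1})^\top r_k.\tag{5}$$
Put $\rho_k=\sum_{j\le k}\|r_j\|^2$. The *decoded value* is $Y=2^{-J}v_J$.

Let $\chi(\rho)=1-\beta(2\rho/\gamma^2-1)$. Let $\psi$ be smooth and nonincreasing, with $\psi(a)=1-a/32$ on $[0,16]$ and $\psi=0$ on $[64,\infty)$. Define the nonnegative penalty
$$P=\sum_{k=1}^J\big[1-\chi(\rho_{k-1})\psi(\|r_k\|^2)\big]+\sum_{k=1}^J(\|z_k\|-2)_+^2 .$$

**Lemma 1.** *The following bounds hold independently of $D$.*

(a) *In the variables $(\nu,y,z)$, the second derivatives of $P$ and the first two derivatives of $\chi(\rho_J)$ are at most $CJ^2$. So are $P$ and its gradient at $z=0$.*

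(b) *If $\rho_J\le\gamma^2$, then $\|Y-y\|\le\gamma$. If also $\nu=J$, the first two derivatives of $Y$ are at most $C2^{-J}$.*

(c) *If $\rho_J\ge\gamma^2/4$, then $\|\nabla_{y,z}P\|\ge c/\sqrt J$. Otherwise $P=\rho_J/32$ locally.*

*Proof.* Suppose $\beta_k=1$ and $\|r_k\|\le\gamma$. Then $v_k=2v_{k-1}+\Phi'(2v_{k-1})^\top z_k$. Its derivative in $v_{k-1}$ is $2E(2v_{k-1},r_k)$, of norm at most $1/2$. Its other partial derivatives of order one and two are bounded. By induction, the first two derivatives of $v_k$ are uniformly bounded as long as these conditions hold at all indices up to $k$.

If $\beta_k>0$, all earlier $\beta_j$ equal one. If $\beta_k=0$, its derivatives vanish too. Thus the first two derivatives of $r_k$ are bounded wherever $\rho_{k-1}\le\gamma^2$. The cutoffs vanish outside these regions, which gives (a) and the derivative bound in (b). Also, $\|Y-y\|\le\sum_k2^{-k}\|r_k\|$.

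For (c), the second claim is immediate. For the first, let $k$ be the first index with $\rho_k\ge\gamma^2$, or $k=J$ if there is none. We construct a direction, with $\nu$ fixed, along which
$$\dot r_j=-r_j\ \ (j<k),\qquad\dot r_k=-r_k/\max\{1,\|r_k\|\}.$$
Set $\dot v_{k-1}=0$. For $j=k-1,\dots,1$, solve the derivative of (5),
$$\dot v_j=2\big(I+\beta_jE(2v_{j-1},r_j)\big)\dot v_{j-1}+\beta_j\Phi'^\top\dot r_j,$$
for $\dot v_{j-1}$. This gives $\|\dot v_{j-1}\|\le\frac23(\|\dot v_j\|+1)\le2$. Take $\dot y=\dot v_0$ and $\dot z_j=\dot r_j+2\beta_j\Phi'\dot v_{j-1}$ for $j\le k$, and keep the other $z_j$ fixed. This direction has norm at most $C\sqrt J$.

No summand of $P$ has positive derivative along it. In the first sum, $\rho_j$ and $\|r_j\|$ are nonincreasing for $j\le k$, and the terms beyond $k$ have zero derivative. In the second sum, only the term $k$ can change. There $\dot z_k=\dot r_k$ and $\langle z_k,r_k\rangle\ge\|z_k\|(\|z_k\|-1)$.

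If $\|z_k\|>3$, that last term has derivative at most $-1$. Otherwise $\|r_k\|\le4$. The terms of the first sum up to the first index with $\rho_j\ge\gamma^2/4$ then have total derivative at most $-\gamma^2/256$. ∎

### B. Reading Off the Samples

Give each non-leaf vertex $u$ its own coordinate block $\mathbb R^d$. Let $\mathcal V_\ell$ be the direct sum of the blocks at depth $\ell$, and write $x_u$ for the block of a vector $x$.

We omit $u$ when it is clear. Let $g_i^*$ be the dual basis of the $g_i$ in their span, so $\|g_i^*\|\le4/\gamma$ by (3). Let $\zeta_{i,q}$, for $i\le n$ and $q\le Q$, be orthonormal vectors orthogonal to that span. Place all these vectors in the block of $u$ by a uniformly random rotation, independently for each $u$. Set
$$\mu=\frac{\gamma}{20nS},\qquad\theta=\frac\mu{2Q},\qquad B=\frac{32\sqrt{nQ}}{\gamma^2\mu}.$$

Define *probes* $\xi_{i,q}=g_i^*+B\zeta_{i,q}$ for $q\le Q$, and put $\xi_{i,Q+1}=g_i^*$. The function $Z(a)=a\,\beta(|a|/\theta-1)$ vanishes on $[-\theta,\theta]$ and differs from $a$ by at most $2\theta$. For a unit vector $o$ in the block, let
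$$\hat c_i(o)=\langle\xi_{i,1},o\rangle+\sum_{q=1}^{Q}Z\big(\langle\xi_{i,q+1}-\xi_{i,q},o\rangle\big).\tag{6}$$
Telescoping gives
$$|\hat c_i(o)-\langle g_i^*,o\rangle|\le\mu.\tag{7}$$

For $x\in\mathcal V_\ell$ and a vertex $u$ with $x_u\ne0$, put $o=x_u/\|x_u\|$ and $\varphi_i=\frac\pi2\beta(|\hat c_i(o)|/\mu-3)$. For each child of $u$, define
$$\Theta_{(u,A)}(x)=\|x_u\|\prod_{i\in A}\sin\varphi_i\prod_{i\notin A}\cos\varphi_i .$$
Set it to zero if $x_u=0$. Then $\Theta(x)$ is a nonnegative vector indexed by the vertices of depth $\ell+1$, and $\|\Theta(x)\|\le\|x\|$.

For a nonnegative vector $\Psi$ indexed by the vertices of depth $\ell$, write $V(\Psi)=\sum_u\Psi_u\bar g_u$. By (3), $\|\Psi\|\le\|V(\Psi)\|\le2\|\Psi\|$.

**Lemma 2.** *If $\|x\|\le1$, then $\langle V(\Psi),x\rangle\le\|\Psi\|\,(2\|\Theta(x)\|+4\gamma)$.*

*Proof.* Fix a block with $x_u\ne0$, and let $A_0=\{i:\varphi_i=\pi/2\}$. Only supersets of $A_0$ have a nonzero product.

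If $(u,A_0)$ is a child, then all these supersets are children. The part of $\Theta$ below $u$ then has norm $\|x_u\|$, while $\langle\bar g_u,x_u\rangle\le2\|x_u\|$.

Suppose $(u,A_0)$ is not a child. The projection of $o$ on the span of all $g_i$ is $\sum_i\langle g_i^*,o\rangle g_i$. By (7), the coefficients outside $A_0$ are at most $5\mu$ in absolute value. Dropping them changes the sum by at most $20nS\mu=\gamma$. Hence $\langle\bar g_u,o\rangle\le\gamma(1+\gamma)+2\gamma\le4\gamma$.

Summing over $u$ with the Cauchy–Schwarz inequality proves the claim. ∎

We next couple consecutive levels. For $x'\in\mathcal V_{\ell+1}$, let $x'_{[u]}$ collect the blocks of the children of $u$. Define
$$X_i(x,x')=\sum_u\Big[1-\beta\Big(\frac{\delta^2\|x'_{[u]}\|^2}{\|x_u\|^2}-1\Big)\Big]\sum_{u'\text{ child of }u}\Theta_{u'}(x)\,\langle g_{u',i},x'_{u'}\rangle,$$
where terms with $x_u=0$ are zero. Let $X=\frac1n\sum_iX_i$ and $m(x)=\sqrt{\|\Theta(x)\|^2+N^{-2}}$.

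**Lemma 3.** *Let $\|x\|,\|x'\|\le1$.*

(a) *$X_i$ and its first two derivatives in $x'$ are at most $Cs_{\ell+1}$. Its remaining first and second derivatives, and those of $m$, are at most $\Pi$.*

(b) *$|X|\le2\|\Theta(x)\|$. Moreover, $X$ differs from $\langle V(\Theta(x)),x'\rangle$ by $O(\delta)$, in value and in $x'$-gradient.*

*Proof.* The vector of products of sines and cosines, taken over all $A\subseteq[n]$, is a tensor product of $n$ unit vectors. Its first two derivatives in $o$ are therefore at most $\Pi$.

The term of $X_i$ indexed by $u$ is homogeneous of degree two in $(x_u,x'_{[u]})$ and smooth away from the origin. It is supported where $\delta\|x'_{[u]}\|\le\sqrt2\|x_u\|$, and it is at most $4s_{\ell+1}\|x_u\|\|x'_{[u]}\|$.

Each derivative of the cutoff in $x'$ contributes a factor $O(\delta/\|x_u\|)$. So the $x'$-gradient of the term is $O(s_{\ell+1}\|x_u\|)$, and its $x'$-Hessian is $O(s_{\ell+1}\delta)$. Each derivative in $x_u$ contributes a factor $\Pi/\|x_u\|$. The same scaling applies to the part of $\|\Theta\|^2$ below $u$. By homogeneity, these Hessian bounds make the gradients Lipschitz across the origin. Different $u$ involve disjoint variables, which proves (a).

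For (b), the same estimates hold with $\|\bar g_{u'}\|\le2$ in place of $4s_{\ell+1}$. The first claim follows from Cauchy–Schwarz. The cutoff matters only when $\|x_u\|\le\delta\|x'_{[u]}\|$. There it changes the value by $O(\delta\|x'_{[u]}\|^2)$ and the $x'$-gradient by $O(\delta\|x'_{[u]}\|)$. ∎

Fix $J=\lceil\log_2\Pi\rceil=O(\log(2nQS))$, with $\Pi\ge4$ as in Lemma 3.

### C. The Losses

Define smooth $N$-periodic functions by setting, for $a\in[0,N]$,
$$\omega(a)=\beta(a/2)-\beta(a-4),\qquad\nu(a)=J\,[\beta(a-2)-\beta(a-N+1)],$$
$$\Gamma(a)=\beta(a-3)\Big[1-\beta\Big(\frac{a-5}{N-6}\Big)\Big]^2 .$$
They change one at a time:

| Phase $a$ | $(0,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,N-1)$ | $(N-1,N)$ |
|---|---|---|---|---|---|---|
| Change | $\omega$ rises | $\nu$ rises | $\Gamma$ rises | $\omega$ falls | $\Gamma$ falls | $\nu$ falls |

Level $\ell<T$ has a variable $W_\ell$, which consists of a real clock $\vartheta_\ell$ and $N$ registers with $y_{\ell j}\in\mathcal V_\ell$. Register $j$ has phase $\vartheta_\ell-j$. The phase determines $\omega_{\ell j}$, $\Gamma_{\ell j}$ and the precision of the register. Write $P_{\ell j}$ for its penalty and $\chi_{\ell j}$ for its value of $\chi(\rho_J)$.

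With $[y]=\sqrt{1+\|y\|^2}$, put
$$x_{\ell j}=y_{\ell j}/[y_{\ell j}],\qquad\hat x_{\ell j}=Y_{\ell j}/[Y_{\ell j}].$$
The model is $w=(s_\ell W_\ell)_{\ell<T}$, and the losses are
$$f_i=\sum_{\ell<T}s_\ell\Big(\sum_j\big(\Lambda P_{\ell j}+\lambda[y_{\ell j}]\big)-R_{\ell,i}\Big),$$
where
$$R_{0,i}=\sum_j\omega_{0j}\langle g_{{\rm root},i},x_{0j}\rangle,$$
$$R_{\ell+1,i}=\sum_j\Gamma_{\ell j}\chi_{\ell j}\Big(10\,m(\hat x_{\ell j})+\sum_k\omega_{\ell+1,k}\,X_i(\hat x_{\ell j},x_{\ell+1,k})\Big).\tag{8}$$
Here $\Lambda$ is a large constant times $J^3$. Let $R_\ell$ be the mean of $R_{\ell,i}$ over $i$, and put $R_T=0$.

**Smoothness.** Wherever $\Gamma_{\ell j}\chi_{\ell j}\ne0$, Lemma 1(b) applies and cancels the factors $\Pi$ in Lemma 3. So $R_{\ell,i}$ has second derivatives at most $CJ^Cs_\ell$ in $(W_{\ell-1},W_\ell)$. The weight $s_\ell$ and the change of variables to $w$ turn this into $CJ^C$. Only adjacent levels interact, so each $f_i$ is $CJ^C$-smooth.

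**Initialization.** We have $|R_\ell|\le C$, and hence $F(0)-\inf F\le CJ^C\sum_\ell s_\ell$. Near the origin, a register with full precision has $\|r_1\|$ close to one. Thus (8) vanishes there, and $\|\nabla f_i(0)\|^2\le CJ^CT$.

Assumptions 1 and 2 therefore hold with
$$L_0=CJ^C,\qquad\Delta_0=CJ^C\sum_\ell s_\ell.\tag{9}$$

### D. Stationary Points Reach a Leaf

Let $\Psi_0=1$ at the root, and let $\Psi_{\ell+1}=\sum_j\Gamma_{\ell j}\Theta(\hat x_{\ell j})$ for $\ell<T$.

**Lemma 4.** *The constants can be chosen so that $\|\nabla F(w)\|\le c/J$ implies $\Psi_T\ne0$.*

*Proof.* The block of $\nabla F$ at level $\ell$ equals the $W_\ell$-gradient of
$$\sum_j\big(\Lambda P_{\ell j}+\lambda[y_{\ell j}]\big)-R_\ell-\frac{s_{\ell+1}}{s_\ell}R_{\ell+1},\tag{10}$$
where the last term is absent for $\ell=T-1$. In this proof, the constants in $O(\cdot)$ do not depend on $\gamma,N,\lambda,\delta$. Assume that $\|\nabla F\|\le\lambda^2$ and $\Psi_T=0$.

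**(i) All registers decode.** In the variables of one register, the terms of (10) other than $\Lambda P$ have gradient at most $CJ^2$. By Lemma 1(c) and the choice of $\Lambda$, every register has $\rho_J<\gamma^2/4$. So $\chi=1$ and $P=\rho_J/32$ locally, and $\|x-\hat x\|\le\gamma$.

Choose $\ell$ with $\|\Psi_\ell\|\ge\gamma>\|\Psi_{\ell+1}\|$, and drop the index $\ell$ from its registers. Put $V=V(\Psi_\ell)$, so that $\|V\|\ge\gamma$. By Lemma 3(b), the coefficient of $\omega_j$ in $R_\ell$ is $\langle V,x_j\rangle$ up to $O(N\delta)$, in value and in $x_j$-gradient.

**(ii) Registers with phase in $(0,2)$ align with $V$.** Here $\nu=\Gamma=0$, so neither $P$ nor $R_{\ell+1}$ depends on the register's $y$. For some $V'$ with $\|V'-V\|=O(N\delta)$, the $y$-gradient gives
$$\Big\|\lambda x-\frac{\omega}{[y]}\big(V'-\langle V',x\rangle x\big)\Big\|\le\lambda^2.\tag{11}$$
Taking the inner product with $x$ yields
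$$\Big|\lambda\|x\|^2-\frac{\omega\langle V',x\rangle}{[y]^3}\Big|\le\lambda^2\|x\|.$$
If $\langle V',x\rangle<0$, this forces $\|x\|\le\lambda$. Thus $\langle V',x\rangle\ge-\lambda\|V'\|$ in all cases. For $\lambda\le1/4$, the same inequality gives $[y]\le\max\{2,(2\omega\|V'\|/\lambda)^{1/3}\}$.

One register has phase in $[1/2,3/2)$, where $\omega$ and $\omega'$ exceed a positive numerical constant. For small $\delta$ and $\lambda$, it has $\lambda\le\omega\|V'\|/50$. Then (11) gives
$$\|V'-\langle V',x\rangle x\|\le2\lambda[y]/\omega\le\|V'\|/2.$$
Hence $|\langle V',x\rangle|\ge\|V'\|/2$, and by the previous paragraph the inner product is positive.

At most two registers have phase in $(0,2)$. Summing over them, for a numerical constant $c_0>0$,
$$\sum\omega_j'\langle V,x_j\rangle\ge(c_0-O(\lambda))\|V\|-O(N\delta).\tag{12}$$

**(iii) Advancing the clock decreases the objective.** Increase $\vartheta_\ell$ at unit speed and keep every $y$ fixed. In each register, set $\dot z_k=\dot\beta_k\Phi(2v_{k-1})$. At most one $\beta_k$ in a register is changing, and all later ones vanish. So every $r_k$, and hence $P$, has zero derivative. A decoded value moves only at phases where $\Gamma=0$. The direction has norm $O(J)$, and only the derivatives of $\omega$ and $\Gamma$ contribute to that of (10).

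*Falling $\omega$.* At most one register has $\omega'<0$, and it has $\Gamma=1$. Since all entries of $\Theta$ are nonnegative, $\|\Theta(\hat x_j)\|\le\|\Psi_{\ell+1}\|<\gamma$. Lemma 2 and $\|x_j-\hat x_j\|\le\gamma$ give $\langle V,x_j\rangle\le7\gamma\|V\|$. Its contribution is at most $O(\gamma\|V\|+N\delta)$.

*Rising $\Gamma$.* We have $\sum_k\omega_{\ell+1,k}\le5$. By Lemma 3(b), the mean over $i$ of the parenthesis in (8) lies in $[0,20m(\hat x_j)]$. So these contributions are nonpositive.

*Falling $\Gamma$.* Here $|\Gamma'|=O(\sqrt\Gamma/N)$. Nonnegativity gives $\sum_j\Gamma_j^2\|\Theta(\hat x_j)\|^2\le\|\Psi_{\ell+1}\|^2\le1$. Using $\|\Theta(\hat x_j)\|\le1$ and Hölder's inequality, the total contribution is at most
$$O(1/N)\sum_j\big(\Gamma_j\|\Theta(\hat x_j)\|\big)^{1/2}+O(1/N)=O(N^{-1/4}).$$

Together with (12), the derivative of (10) is at most
$$-\big(c_0-O(\gamma+\lambda)\big)\|V\|+O\big(N^{-1/4}+N\delta\big).$$
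Choose $\gamma$ small, then the integer $N$ large, and then $\lambda$ and $\delta$ small. The derivative is then at most $-c_0\gamma/2$. Since the direction has norm $O(J)$, we get $\|\nabla F\|>c/J$ for a suitable $c\le\lambda^2$. ∎

### E. What an Algorithm Can Learn

Fix a schedule. Let $q(e)$ be the number of events in a longest chain ending at $e$. Treat the output as an extra event that follows all others and has $q=Q+1$.

We define known pairs and open vertices recursively along $\prec$:

- A pair $(u,i)$, with $u$ not a leaf, is *known* at $e$ if some $e'\prec e$ has label $i$ and $u$ is open at $e'$.
- The root is always *open*. A child $(u,A)$ is open at $e$ if $(u,i)$ is known at $e$ for every $i\in A$.

These notions depend only on the tree and the schedule. Since the sets $A$ are nonempty, ancestors of open vertices are open. The vectors *visible* at $e$ are the $g_{u,i}$ of known pairs and all probes with index below $q(e)$.

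**Lemma 5.** *With probability $1-o(1)$ as $d\to\infty$, uniformly over algorithms, the following holds for all schedules at once. If $\Psi_T(\hat w)\ne0$, then some leaf is open at the output.*

*Proof.* Fix $\mathcal E$, the seed and a schedule. Consider a modified run, in which the reply at $e$ is computed after two changes. The terms with $q\ge q(e)$ are deleted from (6). In $X_{i(e)}$, the vectors $g_{u,i(e)}$ of vertices not open at $e$ are replaced by zero.

This reply depends only on vectors that are visible at every later event. So in the modified run, the query points of $e$ are functions of the vectors visible at $e$. The same is true of their decoded vectors $\hat x$, since decoding involves no hidden vector.

Take such a vector, a block with $\hat x_u\ne0$, and $o=\hat x_u/\|\hat x_u\|$. Let $\mathsf P$ project on the span of the visible vectors in this block. Given all visible vectors, the component orthogonal to this span of any other vector of the construction in the block is uniform on a sphere. That sphere lies in a space of dimension at least $d-n(Q+1)$. The $\zeta_{i,q}$ with $q\ge q(e)$ are orthogonal to the span. By Chebyshev's inequality, with probability $1-o(1)$,
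$$|\langle\zeta_{i,q},o\rangle|<\frac{\theta}{2B}\quad(q\ge q(e)),\qquad|\langle g_i^*-\mathsf Pg_i^*,o\rangle|\le\frac\mu2.\tag{13}$$
The number of these conditions, over all schedules, events, query points, registers and vertices, does not depend on $d$. So we may assume that all of them hold.

By the first condition, the deleted terms of (6) vanish near the query.

Now expand $\mathsf Po$ in the visible vectors. Its $\zeta$-components show that the coefficients of the probes have Euclidean norm at most $1/B$. If $(u,j)$ is not known, then $g_j^*$ is orthogonal to every visible $g_{u,i}$. Therefore
$$|\langle g_j^*,\mathsf Po\rangle|\le\frac{16}{\gamma^2}\cdot\frac{\sqrt{nQ}}{B}=\frac\mu2 .$$
By (7) and (13), $|\hat c_j(o)|\le2\mu$, so $\varphi_j=0$ near the query. Hence $\Theta_{u'}$ vanishes near the query for every child $u'$ of $u$ that is not open.

Blocks with $\hat x_u=0$ contribute nothing to the value or gradient in either run. So each modified reply equals the true reply, and the two runs coincide by induction along $\prec$. At the output, the same argument shows that $\Psi_T$ is supported on open leaves. ∎

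**Completing the proof.** Suppose a leaf is open at the output. Write its path as $u_0,\dots,u_T$, with $u_{\ell+1}=(u_\ell,A_\ell)$. Assign to each event the largest $\ell$ for which $u_\ell$ is open there, and leave the event unassigned if this is $T$.

Suppose $j\in A_\ell$ and $(u_\ell,j)$ is known at $e$. Among the events preceding $e$ that have label $j$ and at which $u_\ell$ is open, take a minimal one. At that event $(u_\ell,j)$ is not yet known, so $u_{\ell+1}$ is not open. Its step is therefore exactly $\ell$. Applying this at the output and at each assigned event verifies both conditions of fitting for $A_0,\dots,A_{T-1}$.

Finally, replace $f_i(w)$ by
$$\frac{\Delta}{\Delta_0}\,f_i\Big(w\sqrt{\frac{L\Delta_0}{L_0\Delta}}\Big).$$
The new losses satisfy Assumptions 1 and 2 with parameters $L$ and $\Delta$, and their gradients are multiplied by $\sqrt{L\Delta/(L_0\Delta_0)}$. By (9) and the hypothesis of Proposition 1, in every dimension some algorithm reaches the rescaled threshold of Lemma 4 with probability at least $p$, for every choice of rotations.

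Lemmas 4 and 5 then show that, with probability at least $p-o(1)$, some root-to-leaf path fits some schedule in $\mathcal E$. This last event does not depend on $d$. Letting $d\to\infty$ proves Proposition 1. ∎
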